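# A COMPACT ACCELERATED ALGORITHM FOR LINEARLY CONSTRAINED CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

This paper presents an algorithm for minimizing the maximum of convex functions with Lipschitz gradients under linear constraints, starting from a strictly feasible point. Each iteration solves one linear system. There is no quadratic programming subproblem and no regularity assumption. Let $m$ be the number of functions and constraints, and let $\kappa$ be a known condition number, which depends on the required precision unless the functions are strongly convex. Up to logarithmic factors, the algorithm needs $1+\sqrt\kappa$ evaluations of the functions and gradients, and $\sqrt m+\sqrt\kappa$ linear systems. For accelerated recursive quadratic programming with a path-following solver, the bound on the number of systems is the product $\sqrt m\,(1+\sqrt\kappa)$.

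## 1. INTRODUCTION

We consider the problem of approximating

$$F^*=\min_{x\in L_n}F(x) \tag{1.1}$$

where

$$F(x)=\max_{i\in K}f_i(x),\qquad L_n=\{x\in R_n: a_j^Tx\ge b_j,\ j\in L\}.$$

The index sets $K$, $L$ are finite, and $m=|K|+|L|$. We assume that the functions $f_i$ are convex on $R_n$ and that their gradients $g_i$ have a known Lipschitz constant $M$. We also assume that a solution $x^*$ exists, and that a strictly feasible point $x_0$ and a bound for $F(x_0)-F^*$ are given. We seek $x\in L_n$ with $F(x)\le F^*+\varepsilon$ in two cases.

(a) Every $f_i$ is strongly convex with a known modulus $\sigma>0$.

(b) A number $R\ge\|x^*-x_0\|$, $R>0$, is known. In this case we put $\sigma=\varepsilon/(2R^2)$.

In both cases $\kappa=M/\sigma$ is called the condition number. An *evaluation* is the computation of all $f_i$ and $g_i$ at one point of $R_n$. Arithmetic is exact. The symbol $\tilde O$ hides powers of the logarithms of $m$, $\kappa$, $1/\varepsilon$ and the starting data. These factors are given explicitly in Section 4.

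Recursive quadratic programming [9] linearizes all functions $f_i$ and solves a quadratic program in every iteration. Its accelerated form [14, Section 2.3] needs $\tilde O(1+\sqrt\kappa)$ evaluations. When $n$ is large, this is optimal up to logarithms even for a single function [13]. A path-following method [16] solves each subproblem by means of $\tilde O(\sqrt m)$ linear systems. The total number of systems is therefore

$$\tilde O\big(\sqrt m\,(1+\sqrt\kappa)\big). \tag{1.2}$$

Lukšan [12] proposed to dispense with the subproblem. His algorithm obtains the direction vector from a linear system which, in the absence of constraints, reads

$$Gs+Bu=0,\qquad B^Ts=ze-f,\qquad e^Tu=1. \tag{1.3}$$

Here $f$ and $B$ contain the values and gradients of the nearly active functions, $e$ is the vector of ones, and $G$ is positive definite. He assumed that every feasible point is regular, and he found experimentally that his algorithm is about as efficient as recursive quadratic programming. This raises the question whether a method built on such systems can provably match recursive quadratic programming without paying for the subproblems.

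We answer this question for convex problems. The algorithm described below needs

$$\tilde O(1+\sqrt\kappa)\ \text{ evaluations}\qquad\text{and}\qquad\tilde O(\sqrt m+\sqrt\kappa)\ \text{ linear systems}. \tag{1.4}$$

Each system has the matrix of (1.3) with one added diagonal block. Up to logarithms, the whole computation therefore costs as many systems as a single quadratic program, plus one system per evaluation. Neither linear independence nor strict complementarity is required. In case (b) the result extends to smooth convex constraints.

We know of no earlier method that achieves the sum (1.4) in place of the product (1.2). Convergence of methods without quadratic subproblems is studied for instance in [2], [17], [20]. Smoothing and inexact first-order solution of the subproblems [15], [7], [19] avoid linear systems, but their cost grows polynomially with the size of the gradients and with $1/\varepsilon$, even in case (a). The bounds on the number of linear systems in [18], [11], [8] concern affine functions. Those obtained in [4] for Chebyshev approximation also concern affine functions, and are polynomial in $1/\varepsilon$. The theory of [16] covers nonlinear functions, but it requires second derivatives and self-concordant barriers.

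The algorithm keeps one averaged linearization of each function and moves $x$ towards the minimizer of a quadratic lower model. At the same time it follows a single central path, which is never restarted. The two motions are coupled so that every change of the multipliers removes energy from the accelerated motion. Consequently the multipliers cannot shorten many steps.

Several ingredients are known. The averaging of lower models is taken from [14], [6], and the aggregation of linearizations from [10]. The energy loss is a form of the Hessian-driven damping of [1], applied to the barrier only. An exponential potential is used for path following in [5], and the sum of the entropy and the logarithmic barrier appears in [3].

## 2. DETERMINATION OF THE STEP

In this section and the next we minimize

$$P(x)=\max_{1\le i\le m}f_i(x)+\frac\sigma2\|x\|^2 \tag{2.1}$$

over $R_n$. Here $\sigma>0$, the functions $f_i$ are convex with $M$-Lipschitz gradients, and $\kappa=M/\sigma$. Problem (1.1) is reduced to (2.1) in Section 4. Put

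$$q=20+2\ln(m+\kappa),\quad \eta=\frac1{400q},\quad \theta=\frac{10^{-3}}{\sqrt{1+\kappa q}},\quad \varrho=\frac{10^{-3}}{\sqrt{m+\kappa q}} . \tag{2.2}$$

Then

$$\varrho\le\theta\le10^{-3},\qquad m\varrho^2\le10^{-6},\qquad \kappa q\theta^2\le10^{-6},\qquad \ln\varrho^{-2}\le q. \tag{2.3}$$

The last inequality follows from $\varrho^{-2}\le10^6(m+\kappa)q$ and $\ln q\le q/4$.

**Definition 2.1.** A *state* consists of

- points $x,p\in R_n$;
- numbers $z\in R$, $t>0$ and $T\in[0,1]$;
- a vector $u\in R_m$ with $u>0$ and $e^Tu=1$;
- affine functions $l_1,\dots,l_m$ such that $l_i\le f_i$ on $R_n$.

Here $x$ is the current point, $p$ is the point of the last evaluation, $t$ is the path parameter, and $T$ is the time left until the next evaluation. We denote by $B$ the matrix whose columns are the gradients $\bar g_i$ of the functions $l_i$. We denote by $\tilde f_i$ the linearization of $f_i$ at $p$.

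With a state we associate the quantities

$$y=-\frac{Bu}\sigma,\qquad \tau=\eta^2t,\qquad r=\theta\sqrt{\tau/\sigma},\qquad w=\frac{\theta(y-x)}r,\qquad d=\frac{x-p}r+Tw .$$

The point $y$ minimizes the lower model $u^Tl+\frac\sigma2\|\cdot\|^2$ of $P$. The number $r$ is a unit of length, and it satisfies $Mr^2=\kappa\theta^2\tau$. In this unit, $w$ is the velocity of $x$, and $d$ is the vector by which $x$ is expected to miss $p$.

Further, let

$$\omega_i=u_i+\varrho^2,\qquad \beta_i=u_i/\omega_i,\qquad h(u_i)=\ln u_i-\varrho^2/u_i ,$$

so that $h'(u_i)=\omega_i/u_i^2$. In $R_m$ we use the scalar product $\langle a,b\rangle_\omega=\sum_i\omega_ia_ib_i$ and its norm $\|\cdot\|_\omega$. Note that

$$\sum_i\omega_i\le1+10^{-6},\qquad |a_i|\le\|a\|_\omega/\varrho . \tag{2.4}$$

We measure the deviation from the central path and the errors of the functions $l_i$ by

$$\zeta_i=\beta_i\Big(\frac{l_i(x)-z}t-h(u_i)\Big),\qquad \xi_i(\cdot)=\frac{\beta_i}\tau\big(\tilde f_i(\cdot)-l_i(\cdot)\big).$$

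The functions $\xi_i$ are affine. Finally, put

$$\Psi(\cdot)=\varrho^2\sum_i\exp\xi_i(\cdot),\qquad \Phi=\frac{\|d\|^2}{100(2-T)},\qquad E=\tfrac12\|w\|^2+\Phi+\Psi(x). \tag{2.5}$$

**Definition 2.2.** A state is *admissible* if $E\le1$ and $\|\zeta\|_\omega\le0.02\,\eta\varrho$.

**Lemma 2.1.** Let the state be admissible, and let $U$ be the closed ball with centre $x$ and radius $2r$. Then $\|w\|\le\sqrt2$, $\|x-p\|\le16r$ and $r\|\nabla\xi_i\|\le0.002$. Moreover, on $U$,

$$|\xi_i-\xi_i(x)|\le0.004,\qquad|\xi_i|\le q+1,\qquad r\|\nabla\Psi\|\le0.01,\qquad r^2\|\nabla^2\Psi\|\le\tfrac12 .$$

**Proof.** The inequality $E\le1$ gives $\|w\|^2\le2$, $\|d\|^2\le200$ and $\xi_i(x)\le\ln\varrho^{-2}\le q$. Hence $\|x-p\|\le16r$.

The function $\beta_i(f_i-l_i)/\tau$ is nonnegative on $R_n$, and its gradient has Lipschitz constant at most $M/\tau$. At $p$ it has the same value and gradient as $\xi_i$. Therefore $\xi_i(p)\ge0$ and $\|\nabla\xi_i\|^2\le2(M/\tau)\xi_i(p)$. For $\gamma=r\|\nabla\xi_i\|$ we obtain

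$$\gamma^2\le2\kappa\theta^2(q+16\gamma)\le2\cdot10^{-6}(1+\gamma),$$

so that $\gamma\le0.002$. Together with $\xi_i(p)\ge0$ and $\xi_i(x)\le q$, this gives both bounds for $\xi_i$ on $U$.

In particular $\Psi\le1.01$ on $U$. The last two bounds now follow from $\nabla\Psi=\varrho^2\sum_i(\exp\xi_i)\nabla\xi_i$ and $\nabla^2\Psi=\varrho^2\sum_i(\exp\xi_i)\nabla\xi_i\nabla\xi_i^T$. □

**Lemma 2.2.** In an admissible state, $P(x)-\min P\le qt$.

**Proof.** By Lemma 2.1, $f_i(x)\le\tilde f_i(x)+128Mr^2\le\tilde f_i(x)+\tau$. By (2.4), $\zeta_i+\eta^2\xi_i(x)\le1$. Hence

$$\tilde f_i(x)-z=t\Big(h(u_i)+\frac{\zeta_i+\eta^2\xi_i(x)}{\beta_i}\Big)\le t\Big(h(u_i)+\frac1{\beta_i}\Big)=t(\ln u_i+1)\le t .$$

Thus $P(x)\le z+t+\tau+\frac\sigma2\|x\|^2$.

Since $y$ minimizes the lower model,

$$\min P\ge u^Tl(x)+\tfrac\sigma2\|x\|^2-\tfrac\sigma2\|x-y\|^2 .$$

Here $\frac\sigma2\|x-y\|^2=\frac\tau2\|w\|^2\le\tau$, and

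$$u^Tl(x)=z+t\sum_i(u_i\ln u_i-\varrho^2+\omega_i\zeta_i)\ge z-t(\ln m+1).$$

Consequently $P(x)-\min P\le(2+\ln m)t+2\tau\le qt$. □

We now define a step from an admissible state with $T>0$. Put

$$\hat x=x+rw\in U,\qquad \pi_i=\varrho^2\exp\xi_i(\hat x),\qquad g=\tau\nabla\Psi(\hat x)=\sum_i\pi_i\beta_i\big(g_i(p)-\bar g_i\big). \tag{2.6}$$

These quantities require no new evaluation. Let $G=(\sigma/\theta)I$ and $D=\operatorname{diag}(t\,h'(u_i))$. For parameters $\alpha$ and $\mu$, consider the system

$$\begin{aligned}
Gs+B\,\Delta u&=\alpha\big(\sigma(y-x)-\theta g\big),\\
B^Ts-D\,\Delta u-\Delta z\,e&=-\mu\big(l(x)-ze-t\,h(u)\big),\\
e^T\Delta u&=0 .
\end{aligned} \tag{2.7}$$

Its matrix is nonsingular. Indeed, a solution of the homogeneous system satisfies $s^TGs+\Delta u^TD\Delta u=0$, so it vanishes. Thus the solution of (2.7) is a linear function of $(\alpha,\mu)$. Write

$$\delta_i=\Delta u_i/u_i,\qquad \lambda_i=\alpha\theta\pi_i/\omega_i .$$

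The last two equations of (2.7) give

$$\Delta u^TB^Ts=t\,\langle\delta,\delta-\mu\zeta\rangle_\omega . \tag{2.8}$$

For $\mu=1$, let $\alpha^*$ be the largest $\alpha\in[0,\varrho/\theta]$ such that

$$\eta^{-2}\|\delta\|_\omega^2+\|\lambda\|_\omega^2\le\varrho^2/4 . \tag{2.9}$$

This is a quadratic inequality in $\alpha$. For $\alpha=0$ the left side of (2.8) equals $-s^TGs\le0$, so that $\|\delta\|_\omega\le\|\zeta\|_\omega$ and (2.9) holds strictly. Hence $\alpha^*>0$.

The step uses the solution of (2.7) for

$$\alpha=\min(\alpha^*,T),\qquad \mu=\alpha/\alpha^* . \tag{2.10}$$

From now on $s,\Delta u,\Delta z,\delta,\lambda$ refer to this choice. The point $p$ is kept, and

$$\begin{gathered}
x^+=x+s,\qquad u^+=u+\Delta u,\qquad z^+=z+\Delta z,\qquad T^+=T-\alpha,\\
t^+=\frac t{1+\mu\eta^2\varrho},\qquad l_i^+=(1-\lambda_i')\,l_i+\lambda_i'\tilde f_i,\qquad \lambda_i'=\frac{\lambda_i}{1+\delta_i}.
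\end{gathered} \tag{2.11}$$

For the analysis, define

$$X=\frac{\|\delta\|_\omega}{\mu\eta\varrho},\qquad Y=\frac{\|\lambda\|_\omega}{\mu\varrho},\qquad Z=\frac{\|\zeta\|_\omega}{\eta\varrho}\le0.02,\qquad \Omega=\frac{\mu\varrho}{\alpha\theta}=\frac\varrho{\alpha^*\theta}\ge1 .$$

By linearity and the choice of $\alpha^*$,

$$X^2+Y^2\le\tfrac14,\quad\text{with equality if }\Omega>1. \tag{2.12}$$

Hence (2.4) gives $|\delta_i|\le\mu\eta/2$ and $0<\lambda_i\le1/2$. Therefore $u^+>0$ and $0<\lambda_i'<1$, so $l_i^+\le f_i$ and (2.11) defines a state. Its associated quantities carry the superscript $+$.

Since $\beta_i^+/\beta_i=(1+\delta_i)/(1+\beta_i\delta_i)$, we have

$$|\beta_i^+/\beta_i-1|\le|\delta_i|,\qquad \omega_i^+/\omega_i\le1+|\delta_i| . \tag{2.13}$$

We abbreviate $k_i=(1+\mu\eta^2\varrho)\beta_i^+/\beta_i$.

The next lemma is the central estimate. It accounts for the motion of $x$ and $y$, with the old unit $r$ and the old function $\Psi$.

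**Lemma 2.3.** Let

$$w'=\frac{\theta(y^+-x^+)}r,\qquad d'=\frac{x^+-p}r+T^+w',\qquad \Phi'=\frac{\|d'\|^2}{100(2-T^+)} .$$

Then $x^+\in U$ and

$$\tfrac12\|w'\|^2+\Phi'+\Psi(x^+)\le E-\frac{\alpha\theta}5\|w\|^2-\frac\alpha4\Phi-\frac{\mu\varrho\,\Omega}2(X^2-Z^2). \tag{2.14}$$

**Proof.** We have $u_i^+\lambda_i'=u_i\lambda_i=\alpha\theta\pi_i\beta_i$. Hence $B^+u^+=Bu+B\Delta u+\alpha\theta g$, that is,

$$\sigma(y^+-y)=-B\Delta u-\alpha\theta g .$$

Put $v=\theta(y^+-y)/r$. The first equation of (2.7) becomes

$$s=r(\alpha w+v).$$

Multiply the formula for $\sigma(y^+-y)$ by $s/(\theta\tau)$ and use (2.8). This gives

$$v^T(\alpha w+v)+\alpha\nabla\Psi(\hat x)^Ts=-\frac{\langle\delta,\delta-\mu\zeta\rangle_\omega}{\theta\eta^2}\le-\frac{\mu^2\varrho^2}{2\theta}(X^2-Z^2). \tag{2.15}$$

The right side is at most $1$. Substituting $v=s/r-\alpha w$ and using Lemma 2.1, we get $\|s/r\|^2\le(\sqrt2+0.01)\|s/r\|+1$. Hence $\|s\|\le2r$ and $x^+\in U$.

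We now estimate the three terms on the left of (2.14). First,

$$w'=w+v-\theta(\alpha w+v)=(1-\alpha\theta)(w+v)+\alpha\theta\Big(-\frac{1-\alpha}\alpha\,v\Big).$$

Convexity of the squared norm and the inequality $\|w+v\|^2\ge\frac12\|w\|^2-\|v\|^2$ yield

$$\tfrac12\|w'\|^2\le\tfrac12\|w+v\|^2-\frac{\alpha\theta}4\|w\|^2+\frac\theta\alpha\|v\|^2 .$$

Since $\alpha\le1$, it follows that

$$\tfrac12\|w'\|^2\le\tfrac12\|w\|^2-\frac{\alpha\theta}4\|w\|^2+\frac{v^T(\alpha w+v)}\alpha-\Big(\frac12-\theta\Big)\frac{\|v\|^2}\alpha . \tag{2.16}$$

Second, $d'-d=v+T^+((1-\theta)v-\alpha\theta w)$. Therefore $\|d'-d\|^2\le8\|v\|^2+2\alpha^2\theta^2\|w\|^2$. By the Cauchy–Schwarz inequality,

$$\frac{\|d'\|^2}{2-T+\alpha}\le\frac{\|d\|^2}{2-T+\alpha/2}+\frac{\|d'-d\|^2}{\alpha/2}.$$

Since $2-T+\alpha/2\le2$, we obtain

$$\Phi'\le\Big(1-\frac\alpha4\Big)\Phi+0.16\,\frac{\|v\|^2}\alpha+0.04\,\alpha\theta^2\|w\|^2 . \tag{2.17}$$

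Third, let $\varphi(\cdot)=\Psi(\cdot)-\Psi(\hat x)-\nabla\Psi(\hat x)^T(\cdot-\hat x)$. This function is convex and nonnegative, and it vanishes at $\hat x$. Its gradient has Lipschitz constant $1/(2r^2)$ on $U$.

For $x_\alpha=(1-\alpha)x+\alpha\hat x$ we have

$$\varphi(x_\alpha)\le(1-\alpha)\varphi(x),\qquad 2r^2\|\nabla\varphi(x_\alpha)\|\le(1-\alpha)r\|w\| .$$

Thus the point $x_\alpha-2r^2\nabla\varphi(x_\alpha)$ lies in $U$. Since $\varphi$ is nonnegative there, $r^2\|\nabla\varphi(x_\alpha)\|^2\le\varphi(x_\alpha)$. Now $x^+=x_\alpha+rv\in U$, so

$$\varphi(x^+)\le\Big(\sqrt{\varphi(x_\alpha)}+\frac{\|v\|}2\Big)^2\le\Big(\sqrt{(1-\alpha)\varphi(x)}+\frac{\|v\|}2\Big)^2\le\varphi(x)+\frac{\|v\|^2}{4\alpha}.$$

In other words,

$$\Psi(x^+)\le\Psi(x)+\nabla\Psi(\hat x)^Ts+0.25\,\frac{\|v\|^2}\alpha . \tag{2.18}$$

Add (2.16), (2.17) and (2.18). The total coefficient of $\|v\|^2/\alpha$ is negative, and $\frac14-0.04\,\theta\ge\frac15$. It remains to apply (2.15), divided by $\alpha$, and to note that $\mu^2\varrho^2/(\alpha\theta)=\mu\varrho\,\Omega$. □

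**Lemma 2.4.** The new function $\Psi^+$ satisfies

$$\Psi^+(x^+)\le\Psi(x^+)+\mu\varrho\,\Omega\,(0.1X^2-0.8Y^2)+0.002\,\mu\varrho .$$

**Proof.** Write $\bar\xi_i=\xi_i(x^+)$. By (2.11), $\xi_i^+(x^+)=k_i(1-\lambda_i')\bar\xi_i$. Since $|\bar\xi_i|\le q+1$, the bound (2.13) gives

$$\xi_i^+(x^+)\le(1-\lambda_i')\bar\xi_i+\chi_i,\qquad \chi_i=2q\big(|\delta_i|+\mu\eta^2\varrho\big)\le0.005 .$$

By convexity of the exponential function,

$$\exp\xi_i^+(x^+)\le\big((1-\lambda_i')\exp\bar\xi_i+\lambda_i'\big)(1+2\chi_i)\le(1-\lambda_i'+2\chi_i)\exp\bar\xi_i+1.01\lambda_i' .$$

The ratio $\lambda_i'/\lambda_i$ lies in $[0.99,1.01]$. By Lemma 2.1, so does $\varrho^2(\exp\bar\xi_i)/\pi_i$. Hence

$$\Psi^+(x^+)\le\Psi(x^+)-0.9\sum_i\pi_i\lambda_i+5q\sum_i\pi_i\big(|\delta_i|+\mu\eta^2\varrho\big)+2\varrho^2\sum_i\lambda_i .$$

Since $\pi_i=\Omega\,\omega_i\lambda_i/(\mu\varrho)$, we have

$$\sum_i\pi_i\lambda_i=\mu\varrho\,\Omega Y^2,\qquad 5q\sum_i\pi_i|\delta_i|\le5q\eta\,\mu\varrho\,\Omega XY\le0.1\,\mu\varrho\,\Omega(X^2+Y^2).$$

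Further, $\sum_i\pi_i=\Psi(\hat x)\le1.01$, so $5q\eta^2\sum_i\pi_i\le0.001$. Finally, by (2.3) and (2.12),

$$2\varrho^2\sum_i\lambda_i\le2\varrho\sqrt m\,\|\lambda\|_\omega\le0.001\,\mu\varrho .$$

These estimates prove the lemma. □

**Lemma 2.5.** The new deviation satisfies $\|\zeta^+\|_{\omega^+}\le0.02\,\eta\varrho$.

**Proof.** The second equation of (2.7) and the update (2.11) give

$$\frac{l_i^+(x^+)-z^+}t=h(u_i)+h'(u_i)\Delta u_i+\frac{(1-\mu)\zeta_i+\eta^2\lambda_i'\xi_i(x^+)}{\beta_i}.$$

A direct computation shows that

$$0\le h(u_i)+h'(u_i)\Delta u_i-h(u_i^+)=\delta_i-\ln(1+\delta_i)+\frac{\varrho^2}{u_i}\,\frac{\delta_i^2}{1+\delta_i}\le\frac{2\delta_i^2}{\beta_i}.$$

Consequently

$$\zeta_i^+=k_i\big((1-\mu)\zeta_i+\nu_i\big)+\mu\eta^2\varrho\,\beta_i^+h(u_i^+),\qquad|\nu_i|\le\eta|\delta_i|+2q\eta^2\lambda_i . \tag{2.19}$$

By (2.12), $\|\nu\|_\omega\le2q\mu\eta^2\varrho=0.005\,\mu\eta\varrho$. By (2.13), $k_i\sqrt{\omega_i^+/\omega_i}\le1+\mu\eta$.

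For $0<a\le1$, (2.3) implies $a|\ln a|\le q\max(a,\varrho^2)$. Hence $|\beta_i^+h(u_i^+)|\le q+1$, and the last term in the formula for $\zeta^+$ has $\omega^+$-norm at most $0.005\,\mu\eta\varrho$. Altogether,

$$\frac{\|\zeta^+\|_{\omega^+}}{\eta\varrho}\le(1+\mu\eta)\big(0.02(1-\mu)+0.005\mu\big)+0.005\mu\le0.02 . \qquad\square$$

The preceding lemmas combine to show that admissibility is preserved.

**Theorem 2.1.** The step (2.6)–(2.11) leads from an admissible state with $T>0$ to an admissible state.

**Proof.** In view of Lemma 2.5, it remains to prove $E^+\le1$. Put $E'=\frac12\|w'\|^2+\Phi'+\Psi^+(x^+)$. Since $r^2=(1+\mu\eta^2\varrho)(r^+)^2$, we have $E^+\le(1+\mu\eta^2\varrho)E'$. It therefore suffices to show that

$$E'\le1-0.01\,\mu\varrho . \tag{2.20}$$

Lemmas 2.3 and 2.4 give

$$E'\le E-\frac{\alpha\theta}5\|w\|^2-\frac\alpha4\Phi-\mu\varrho\,\Omega\,(0.4X^2+0.8Y^2-0.0002)+0.002\,\mu\varrho .$$

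If $\Omega>1$, then $X^2+Y^2=\frac14$. Hence $E'\le E-0.09\,\mu\varrho$, and (2.20) holds.

Let $\Omega=1$. Then $\alpha\ge\alpha\theta=\mu\varrho$. By the Cauchy–Schwarz inequality and Lemma 2.1,

$$Y^2=\sum_i\frac{\pi_i^2}{\omega_i}\ge\frac{\Psi(\hat x)^2}{\sum_i\omega_i}\ge0.9\,\Psi(x)^2 .$$

Therefore

$$E'\le E-\mu\varrho\big(\tfrac15\|w\|^2+\tfrac14\Phi+0.7\,\Psi(x)^2-0.003\big).$$

If $E<\frac12$, this implies (2.20) at once. If $E\ge\frac12$, then $\frac12\|w\|^2+\Phi\ge\frac14$ or $\Psi(x)\ge\frac14$. In either case the expression in parentheses is at least $0.04$, and (2.20) follows. □

When the time $T$ has run out, a new evaluation is made at a point ahead of $x$.

**Theorem 2.2.** Let the state be admissible with $T=0$. Replace $p$ by $x+\theta(y-x)$ and $T$ by $1$. Then the state remains admissible.

**Proof.** The vectors $w$ and $\zeta$ do not change. Before the replacement, $\Phi=\|x-p\|^2/(200r^2)\le1$. After it, $d=0$, so this term disappears from $E$.

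The new value of $\tilde f_i(x)$ is at most $f_i(x)$, and the old value is at least $f_i(x)-\frac M2\|x-p\|^2$. Hence each $\xi_i(x)$ increases by at most

$$\frac{M\|x-p\|^2}{2\tau}=100\,\kappa\theta^2\Phi\le10^{-4}\Phi .$$

Since $\Psi(x)\le1$, the value $\Psi(x)$ increases by at most $\exp(10^{-4}\Phi)-1\le\Phi$. Thus $E$ does not increase. □

## 3. DESCRIPTION OF THE ALGORITHM

The algorithm for problem (2.1) alternates the two operations of Theorems 2.1 and 2.2. We first comment on its linear algebra.

One iteration needs the solutions of (2.7) for $(\alpha,\mu)=(1,0)$ and $(\alpha,\mu)=(0,1)$. We count this as one system with two right-hand sides. The remaining work of an iteration consists of $O(mn)$ operations, including $O(m)$ exponentials and logarithms.

Elimination of $s$ from (2.7) leads to the positive definite matrix $\tilde B^T\tilde B+D$, where $\tilde B=\sqrt{\theta/\sigma}\,B$. The diagonal matrix $D$ takes over the role of the set of nearly active functions in [12], and it makes a rank test unnecessary. Each column of $B$ is an average of gradients of a single function. Hence $B$ inherits any fixed sparsity pattern of the Jacobian.

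**Algorithm 3.1.**

*Step 1:* Determine $q,\eta,\theta,\varrho$ by (2.2). Evaluate the functions and gradients at the origin. Put $F_0:=\max_if_i(0)$ and

$$\Gamma:=\max_i\big(F_0-f_i(0)+\|g_i(0)\|^2/\sigma\big).$$

If $\Gamma=0$, return the origin, which is then a minimizer.

*Step 2:* Set $x:=p:=0$, $T:=0$, $u:=e/m$ and $l_i:=\tilde f_i$. Set $t:=\Gamma/(\eta^2\varrho)$ and $z:=F_0-t\,h(1/m)$.

*Step 3:* (Termination.) If $qt\le\varepsilon$, return $x$.

*Step 4:* (Evaluation.) Compute $y:=-Bu/\sigma$. If $T=0$, set $p:=x+\theta(y-x)$ and $T:=1$, and evaluate the functions and gradients at $p$.

*Step 5:* (Direction.) Compute $\pi$ and $g$ by (2.6). Solve (2.7) for $(\alpha,\mu)=(1,0)$ and $(\alpha,\mu)=(0,1)$.

*Step 6:* (Steplength.) Determine $\alpha^*$ from (2.9), and $\alpha,\mu$ from (2.10).

*Step 7:* Update the state by (2.11) and go to Step 3.

**Theorem 3.1.** Let $f_1,\dots,f_m$ be convex on $R_n$ with $M$-Lipschitz gradients. Let $\sigma>0$, $\varepsilon>0$ and

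$$\Lambda_0=\ln\Big(3+\frac{q\,\Gamma}{\eta^2\varrho\,\varepsilon}\Big)=O\Big(\ln\big((m+\kappa)(3+\Gamma/\varepsilon)\big)\Big).$$

Then Algorithm 3.1 returns a point $x$ with $P(x)-\min P\le\varepsilon$. It uses at most

$$2+\frac{3\Lambda_0}{\eta^2\theta}=O\big(q^{5/2}\Lambda_0\sqrt{1+\kappa}\big)\ \text{ evaluations}$$

and at most

$$\frac{6\Lambda_0}{\eta^2\varrho}=O\big(q^{5/2}\Lambda_0\sqrt{m+\kappa}\big)\ \text{ linear systems}.$$

All implied constants are absolute.

**Proof.** We may assume $\Gamma>0$. After Step 2 we have

$$\|w\|^2=\frac{\|Bu\|^2}{\sigma\tau}\le\frac\Gamma\tau=\varrho,\qquad\Phi=0,\qquad\Psi(x)=m\varrho^2,\qquad|\zeta_i|\le\frac\Gamma t=\eta^2\varrho .$$

Hence the initial state is admissible. By Theorems 2.1 and 2.2, all later states are admissible. Lemma 2.2 then shows that a returned point has the required precision.

Consider any finite number of initial iterations, and let $S$ be the sum of their values of $\mu$. Each iteration decreases $\ln t$ by at least $\mu\eta^2\varrho/2$, and $qt>\varepsilon$ holds before the last of them. Therefore

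$$S\le1+\frac{2\Lambda_0}{\eta^2\varrho}\le\frac{3\Lambda_0}{\eta^2\varrho}.$$

Since $\alpha\le\mu\varrho/\theta$, the sum of the steplengths $\alpha$ is at most $\varrho S/\theta$. Thus $T$ runs from $1$ down to $0$ at most $\varrho S/\theta$ times. Adding the evaluation in Step 1 and the first evaluation in Step 4, we obtain the first bound.

At most $S$ iterations have $\mu=1$. An iteration with $\mu<1$ ends with $T=0$, so there are at most $\varrho S/\theta\le S$ such iterations. This proves the second bound, and also that the algorithm terminates. □

## 4. EFFICIENCY ESTIMATES FOR CONSTRAINED PROBLEMS

We return to problem (1.1) and move the origin to the strictly feasible point $x_0$. Write the constraints as $c_j(x)\le0$, $j\in L$, scaled so that $c_j(0)=-1$. Let $H\ge F(0)-F^*$ be the given bound, and let $0<\varepsilon\le H$. Put

$$C=\max_{i\in K,\ j\in L}\Big\{H,\ F(0)-f_i(0),\ \frac{\|g_i(0)\|^2}\sigma,\ \frac{H^2\|\nabla c_j(0)\|^2}\sigma\Big\},\qquad \Lambda=\ln\frac{3(m+\kappa)C}\varepsilon . \tag{4.1}$$

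The last entry in the maximum is omitted if $L$ is empty. As before, $m=|K|+|L|$, $\kappa=M/\sigma$ and $q=20+2\ln(m+\kappa)$.

**Theorem 4.1.** Let the assumptions of Section 1 hold, in case (a) or case (b). Then one run of Algorithm 3.1 yields a point $x\in L_n$ with $F(x)\le F^*+\varepsilon$. It uses

$$O\big(q^{5/2}\Lambda\sqrt{1+\kappa}\big)\ \text{ evaluations}\qquad\text{and}\qquad O\big(q^{5/2}\Lambda\sqrt{m+\kappa}\big)\ \text{ linear systems}.$$

**Proof.** We form problem (2.1) from $m$ functions. For $i\in K$ we take $f_i-\frac\sigma2\|\cdot\|^2$ in case (a) and $f_i$ in case (b). For $j\in L$ we take the affine function

$$F(0)-2H+6H^2c_j/\varepsilon .$$

All these functions are convex with $M$-Lipschitz gradients, and $P\ge F$.

At $x^*$ the added affine functions do not exceed $F^*-H$. In case (a), strong convexity gives $\frac\sigma2\|x^*\|^2\le F(0)-F^*\le H$. In case (b), $\frac\sigma2\|x^*\|^2\le\varepsilon/4$. Hence $P(x^*)\le F^*+\varepsilon/4$ in both cases.

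Algorithm 3.1 with precision $\varepsilon/4$ therefore returns a point $\bar x$ with $P(\bar x)\le F^*+\varepsilon/2$. It follows that $F(\bar x)\le F^*+\varepsilon/2$ and $6H^2c_j(\bar x)/\varepsilon\le3H$. With $\gamma=\varepsilon/(2H)$, the second inequality reads $c_j(\bar x)\le\gamma$. The point $x=(1-\gamma)\bar x$ then satisfies

$$c_j(x)\le(1-\gamma)\gamma-\gamma\le0,\qquad F(x)\le F^*+\varepsilon/2+\gamma H=F^*+\varepsilon .$$

For the chosen functions $\Gamma\le44\,C^3/\varepsilon^2$, so that $\Lambda_0=O(\Lambda)$. Theorem 3.1 completes the proof. □

The constraints need not be linear.

**Theorem 4.2.** Let the functions $f_i$, $i\in K$, and $c_j$, $j\in L$, be convex on $R_n$, with $c_j(0)=-1$. Suppose that $F$ attains its minimum $F^*$ subject to $c_j\le0$, $j\in L$, at a point $x^*$ with $\|x^*\|\le R$. Let $H\ge F(0)-F^*$ and $0<\varepsilon\le H$, and let the gradients of $f_i$ and of $Hc_j$ be $M$-Lipschitz. Suppose that $M$, $H$ and $R>0$ are known, and put $\sigma=\varepsilon/(3R^2)$. Then a feasible point with $F(x)\le F^*+\varepsilon$ can be found within the bounds of Theorem 4.1 multiplied by $\ln(3H/\varepsilon)$.

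**Proof.** For a level $\bar F\in[F(0)-H,\,F(0)]$, apply Algorithm 3.1 with precision $\varepsilon/6$ to the functions $f_i-\bar F$ and $Hc_j$. Here $\Gamma\le3C$, so $\Lambda_0=O(\Lambda)$. Call the level successful if none of these functions exceeds $\varepsilon/3$ at the returned point. This is tested by one evaluation.

If $\bar F\ge F^*$, then $P(x^*)\le\varepsilon/6$, so the level is successful. The level $F(0)$ can be treated as successful with the point $0$, and $F(0)-H\le F^*$. Bisection with $\lceil\log_2(3H/\varepsilon)\rceil$ runs therefore gives a successful level $\bar F\le F^*+\varepsilon/3$.

The corresponding point $\bar x$ satisfies $F(\bar x)\le F^*+2\varepsilon/3$ and $c_j(\bar x)\le\varepsilon/(3H)$. By convexity, $x=(1-\varepsilon/(3H))\bar x$ is feasible and $F(x)\le F^*+\varepsilon$. □

Table 1 compares Theorem 4.1 with accelerated recursive quadratic programming [14] whose subproblems are solved by path following [16]. Logarithmic factors are omitted.

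**Table 1.**

| Method | Evaluations | Linear systems | Linear systems for $m=\kappa$ |
|---|---|---|---|
| Accelerated recursive QP | $1+\sqrt\kappa$ | $\sqrt m\,(1+\sqrt\kappa)$ | $m$ |
| Algorithm 3.1 | $1+\sqrt\kappa$ | $\sqrt m+\sqrt\kappa$ | $\sqrt m$ |

Up to logarithms, the new estimate reduces to that of the optimal gradient method for one function, and to Renegar's bound [18] for affine functions. When $m\le\kappa$, the bound on the number of systems is within a constant factor of the bound on the number of evaluations. In case (a) both bounds are linear in $\ln(1/\varepsilon)$.

The results have several limits. They require convexity and known constants, and the functions are evaluated also at infeasible points. The matrix $G$ is fixed, and no superlinear convergence is claimed. We count linear systems rather than arithmetic operations. For linear programs $\sqrt m$ can be replaced by $\sqrt n$ [11], and we have not obtained this refinement. Finally, the constants in (2.2) were chosen to keep the proofs short and are too cautious for computation. No numerical experiments have been made.
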